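\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\imp}{\rightarrow}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\Solve}{\mathrm{Solve}}

\title{A Short Proof of Soundness and Completeness for Theorem Proving via
Approximation and Instantiation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Teucke and Weidenbach gave a calculus for finite first-order clause sets without
equality that approximates its input by monadic, shallow, linear Horn clauses.
We give a short proof of their theorem that the calculus is sound and that every
approximation of an unsatisfiable set has a conflicting core that can be lifted.
As in their proof, lifting to non-Horn clauses involves instantiation and case
splitting. Refutations are taken to be trees, so that the rest of lifting is
contraction of edges and relabelling of nodes. The same argument shows that the
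refinement loop terminates on unsatisfiable input, provided that the
approximation never shares an auxiliary variable between two clauses and that
each refutation is chosen to minimize the size of the largest clause it comes from.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Inst-Gen calculus~\cite{Korovin13} alternates between solving a
propositional approximation of a clause set and repairing it by instantiation.
Teucke and Weidenbach~\cite{TW15} turned this scheme around. Their calculus
strengthens the input to a monadic, shallow, linear Horn (mslH) clause set, for
which satisfiability is decidable~\cite{Weidenbach99}. A model of this set is a
model of the input. A refutation is either lifted to the input or indicates a
clause to instantiate. Their main result is that the calculus is sound and
complete, where completeness means that every approximation of an unsatisfiable
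set has a liftable conflicting core. The proof uses five lifting lemmas, three
kinds of refinement and an induction with four cases. How to find the core is
outlined separately.

The proof below rests on two observations. First, once all clauses are Horn, a
refutation is a tree of ground instances, and each further approximation step
only stretches some nodes into edges or relabels them. Lifting is the inverse
operation. It therefore needs no semantic justification, and a liftable
refutation is obtained by stretching. Second, every recursive call of the
calculus replaces one clause by more special or shorter ones. Among the clauses
no larger than those of a fixed conflicting core, this can happen only finitely
often.

For example, take the clauses $\imp P(x,x),Q(x)$; $P(a,b)\imp$; $P(a,a)\imp$;
$Q(a)\imp$. The approximation may shorten the first one to $P(x,x)$ and then
loosen it to $P(x,y)$. The refutation through $P(a,b)$ gives different values to
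$x$ and its copy $y$, so the first clause is replaced by its instances for $a$
and $b$. The refutation through $P(a,a)$ lifts to $P(x,x)$. It leaves one case
open, in which the first clause is replaced by $\imp Q(a)$ and
$\imp P(b,b),Q(b)$. Both outcomes are steps of the same descent.

Section~\ref{sec:approx} recalls the approximation and Section~\ref{sec:lift}
treats lifting. Section~\ref{sec:refine} contains the refinement loop and the
main result, Theorem~\ref{thm:main}. Its first two parts are the result
of~\cite{TW15}, for all choices that the approximation rules allow. Its third
part adds termination of the loop under the two conditions named in the abstract.
We use Herbrand's theorem, K\"onig's lemma and the multiset ordering.
Decidability of the mslH fragment serves only to make the loop effective.
Section~\ref{sec:related} discusses related work.

\section{Linear Shallow Monadic Horn Approximation}\label{sec:approx}

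Fix a finite first-order signature without equality, whose set $\Sigma$ of
function symbols contains a constant. A clause is written $\Gamma\imp\Delta$,
where the antecedent $\Gamma$ and the succedent $\Delta$ are lists of atoms. It
is \emph{Horn} if $\Delta$ has at most one atom, which is then its \emph{head}.
A Horn clause is \emph{mslH} if its predicates have at most one argument and the
argument of its head, if any, is a variable or a term $f(x_1,\dots,x_n)$ with
distinct variables $x_i$. Clause sets are finite, and models are Herbrand models.

\begin{definition}[Conflicting Core]
A \emph{(conflicting) core} of $N$ is a finite unsatisfiable set of ground
instances of clauses of $N$.
\end{definition}

By Herbrand's theorem, $N$ is unsatisfiable if and only if it has a core. The
cores of~\cite{TW15} may contain variables, but must be unsatisfiable under every
grounding, so nothing is lost by grounding them.

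\begin{lemma}[Specific Instances]\label{lem:spec}
Let $\sigma$ map some variables of a clause $C$ to ground terms. There is a
finite set $\spec(C,\sigma)$ of instances of $C$, containing $C\sigma$, such that
every ground instance of $C$ is an instance of exactly one member.
\end{lemma}

\begin{proof}
Let $k$ exceed the depths of the values of $\sigma$. A \emph{pattern} is obtained
from a ground term by replacing each subterm occurrence at depth $k$ by its own
fresh variable. Up to renaming, there are finitely many patterns and every ground
term is an instance of exactly one. The values of $\sigma$ are themselves
patterns. Substitute variable disjoint patterns, in all possible ways, for the
variables in the domain of $\sigma$.\qed
\end{proof}

The following rules are those of~\cite{TW15}. The symbols $T$ and $f_P$ are fresh
for the input, and $S$ and $y$ are fresh at each application.

\begin{description}
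\item[Monadic.] Replace each atom $P(t_1,\dots,t_n)$ with $n>1$ by
$T(f_P(t_1,\dots,t_n))$.
\item[Horn.] Replace $\Gamma\imp E_1,\dots,E_n$ with $n>1$ by some
$\Gamma\imp E_i$.
\item[Shallow.] Replace $D=(\Gamma\imp E[s]_p)$, where $s$ is a non-variable
proper subterm of the argument of $E$, by
\[
D_1=(S(y),\Gamma_1\imp E[y]_p)\quad\text{and}\quad D_2=(\Gamma_2\imp S(s)),
\]
for any $\Gamma_1,\Gamma_2$ with $\Gamma_1\cup\Gamma_2=\Gamma$.
\item[Linear.] Replace $D=(\Gamma\imp E[x]_{p,q})$, where the variable $x$ occurs
at the distinct positions $p$ and $q$, by
$D_1=(\Gamma\{x\mapsto y\},\Gamma\imp E[y]_q)$.
\end{description}

\begin{definition}[Approximation]
An \emph{approximation} $N'$ of $N$ results from applying the four rules
exhaustively in this order. Its \emph{Horn stage} $H$ is the set reached after
the Monadic and Horn steps. Each clause along the way descends from a clause of
$N$, its \emph{ancestor}; equal clauses with different ancestors are kept apart.
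\end{definition}

The Monadic rule is injective on atoms and commutes with substitutions, so we
identify $P(t_1,\dots,t_n)$ with $T(f_P(t_1,\dots,t_n))$. We also continue to let
variables range over $\Sigma$-terms, which does not affect satisfiability. To see
this, take a core over the larger signature and, in the values of the variables,
replace each maximal subterm $f_P(\dots)$ by one fixed constant. In the clauses,
$T$ is always applied to some $f_P(\dots)$ and the $f_P$ occur nowhere else.
Hence equal atoms stay equal, and the result is again a core.

For a Shallow or Linear step and a grounding substitution $\sigma$ of $D$, let
$\sigma^+$ extend $\sigma$ by $y\mapsto s\sigma$ or $y\mapsto x\sigma$,
respectively. Then, up to order and repetition of antecedent atoms,
\begin{equation}\label{eq:key}
D\sigma=
\begin{cases}
\text{the resolvent of $D_1\sigma^+$ and $D_2\sigma^+$ on $S(s\sigma)$}
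  &\text{(Shallow),}\\
D_1\sigma^+ &\text{(Linear).}
\end{cases}
\end{equation}

\begin{lemma}[The Approximation is Sound and Terminating]\label{lem:sound}
The rules terminate with an mslH set $N'$, and every model of $N'$ satisfies $N$.
\end{lemma}

\begin{proof}
The four rules decrease, respectively, the number of non-monadic atoms, of
non-Horn clauses, of non-variable positions strictly inside head arguments, and
of repeated variable occurrences in heads. No rule enables an earlier one, and a
set to which none applies is mslH. A Horn step replaces a clause by a subclause.
In a Shallow or Linear step the new clauses entail the old one
by~\eqref{eq:key}.\qed
\end{proof}

\section{Lifting the Conflicting Core}\label{sec:lift}

We arrange the cores of Horn sets as trees.

\begin{definition}[Refutation]
A \emph{derivation} from a Horn set $M$ is a finite tree whose nodes are labelled
by pairs $(D,\sigma)$, where $D\in M$ and $\sigma$ assigns ground terms to the
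variables of $D$. The head of such a node is that of $D\sigma$. For each distinct
atom $A$ in the antecedent of $D\sigma$ the node has one child with head $A$, and
it has no other children. A \emph{refutation} is a derivation whose root has no
head.
\end{definition}

\begin{lemma}\label{lem:tree}
Every unsatisfiable Horn set $M$ has a refutation. The clauses $D\sigma$ at the
nodes of any refutation of $M$ form a core of $M$.
\end{lemma}

\begin{proof}
The heads of the roots of all derivations form an interpretation that satisfies
every clause of $M$ having a head. So it falsifies a ground instance of a clause
without head, and this instance is the root of a refutation. For the second
claim, a model of the clauses at the nodes would satisfy all their heads, by
induction from the leaves, and so falsify the root.\qed
\end{proof}

\subsubsection{Lifting the Shallow and Linear Transformations.}
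To \emph{lift} a refutation of $N'$, undo the steps from $H$ to $N'$, last step
first, as follows.

For a Linear step, consider each node $(D_1,\sigma)$. If $x\sigma=y\sigma$,
relabel it $(D,\sigma)$. Its head and its set of antecedent atoms do not change.

For a Shallow step, $S$ occurs only in $D_1$ and $D_2$. So the nodes with these
clauses come in pairs, a node $(D_1,\sigma_1)$ and its child $(D_2,\sigma_2)$
with $y\sigma_1=s\sigma_2$. If $\sigma_1$ and $\sigma_2$ agree on the common
variables of $D_1$ and $D_2$, contract the pair to one node
$(D,\sigma_1\cup\sigma_2)$. It has the head of the upper node and the antecedent
$\Gamma_1\sigma_1\cup\Gamma_2\sigma_2$. Keep one child for each of these atoms.

If all tests succeed, the tree is again a refutation. Otherwise lifting stops at
a \emph{clash} $(C,x,u,v)$. Here $C$ is the ancestor of $D$, the variable $x$ is
one at which a test fails, and $u\neq v$ are the two ground terms compared. Thus
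lifting ends in a clash or in a refutation of $H$.

A refutation \emph{uses} a clause of $N$ if that clause is the ancestor of a
clause at one of its nodes. Lifting never adds a used clause.

\begin{lemma}[Lifting is Onto]\label{lem:onto}
Every refutation of $H$ is the result of lifting some refutation of $N'$ that
uses the same clauses.
\end{lemma}

\begin{proof}
It suffices to treat one step. Replace each node $(D,\sigma)$ by
$(D_1,\sigma^+)$. For a Shallow step, also insert the child $(D_2,\sigma^+)$ and
attach the old subtrees to the two nodes according to $\Gamma_1\sigma$ and
$\Gamma_2\sigma$, copying those needed twice. By~\eqref{eq:key} this is a
refutation. All tests succeed by the definition of $\sigma^+$, and lifting
restores the original tree.\qed
\end{proof}

\subsubsection{Lifting the Horn Transformation.}
Let $H$ arise from $N$ by any number of Horn steps, and let $\{B_1,\dots,B_m\}$
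be a core of $H$. Each $B_j$ is obtained from a ground instance $C_j\sigma_j$ of
its ancestor by deleting a list $\Delta_j$ of positive atoms. Variables that
occur only in deleted atoms are given arbitrary ground values. We read $\Delta_j$
as a positive ground clause and let $J$ be the set of those $j$ for which it is
not empty. The \emph{subproblems} of the core are the sets
\[
N_j=(N\setminus\{C_j\})\;\cup\;
    \bigl(\spec(C_j,\sigma_j)\setminus\{C_j\sigma_j\}\bigr)\;\cup\;\{\Delta_j\},
\qquad j\in J.
\]
So the one instance $C_j\sigma_j$ is separated from the others and shortened to
$\Delta_j$. If $N$ is Horn, there are no subproblems.

\begin{lemma}[Lifting the Horn Transformation]\label{lem:horn}
If $K_j$ is a core of $N_j$ for every $j\in J$, then
\[
K=\{C_1\sigma_1,\dots,C_m\sigma_m\}\cup\bigcup_{j\in J}(K_j\setminus\{\Delta_j\})
\]
is a core of $N$.
\end{lemma}

\begin{proof}
The set $K$ consists of ground instances of clauses of $N$. A model of $K$
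falsifies $\Delta_j$ for every $j\in J$, because $K_j$ is unsatisfiable. As it
satisfies all $C_j\sigma_j$, it satisfies all $B_j$, which is impossible.\qed
\end{proof}

The core of a refutation of $N'$ \emph{lifts to} $N$ if the refutation lifts to
one of $H$ and Lemma~\ref{lem:horn} applies to the core of the latter.

These are the operations in the completeness proof of~\cite{TW15}. The Linear
test is the same. Contracting pairs is resolution on $S$ after each pair has been
given its own copy of $S$, a renaming which that proof also makes. For $|J|=1$,
Lemma~\ref{lem:horn} is Horn refinement followed by indirect Horn lifting.

\section{Approximation Refinement}\label{sec:refine}

\begin{definition}[Refinement]
If $(C,x,u,v)$ is a clash and $x$ occurs in $C$, the \emph{refinement} of $N$ is
$(N\setminus\{C\})\cup\spec(C,\{x\mapsto u\})$.
\end{definition}

The refinement has the same ground instances as $N$. It excludes the clash in the
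sense of~\cite{TW15}: no new clause has both $C\{x\mapsto u\}$ and
$C\{x\mapsto v\}$ as instances. Indeed, by Lemma~\ref{lem:spec} the only new
clause covering the first is $C\{x\mapsto u\}$ itself, and $u\neq v$ are ground.

Call an approximation \emph{tidy} if in each Shallow step the common variables of
$D_1$ and $D_2$ occur in their ancestor. This can always be arranged, by passing
each atom $S'(y')$ from an earlier step only to the clause whose head receives
$y'$. In a tidy approximation every clash has a refinement. For Shallow steps
this is the definition. For Linear steps it holds because a variable introduced
by the rules never occurs twice in a head.

The calculus is the following recursive procedure $\Solve(N)$.
\begin{enumerate}
\item Form an approximation $N'$ of $N$. If it has a model, return that model
restricted to the input signature.
\item Otherwise choose a refutation of $N'$ and lift it. In case of a clash,
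return the result of $\Solve$ on the refinement. (If there is no refinement,
which requires an untidy approximation, abort the run.)
\item Otherwise a refutation of $H$ is obtained. Call $\Solve$ on the subproblems
of its core. If a call returns a model, return it. If all return cores, return
the core given by Lemma~\ref{lem:horn}.
\end{enumerate}

Write $D\prec C$ if $D$ has fewer atoms than $C$, or if the ground instances of
$D$ form a proper subset of those of $C$. In the second case $D$ and $C$ have
equally many atoms, so $\prec$ is a strict partial order. It is invariant under
renaming of variables.

\begin{lemma}[Descent]\label{lem:descent}
Suppose that $\Solve(N)$ calls $\Solve(M)$. Then
(a)~$M$ arises from $N$ by replacing a clause $C$ used by the chosen refutation
with finitely many clauses $\prec C$, and
(b)~every ground instance of a clause of $N$ has a subclause that is a ground
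instance of a clause of $M$.
\end{lemma}

\begin{proof}
Each new clause is either a $\Delta_j$, which has fewer atoms than $C$, or one of
at least two specific instances that partition the ground instances of $C$. The
only ground instance that can disappear is $C_j\sigma_j$, and it has the
subclause $\Delta_j$.\qed
\end{proof}

The \emph{size} of a clause over the input signature is its number of occurrences
of predicate symbols, function symbols and variables. Let $N^{\le d}$ be the set
of clauses of $N$ of size at most $d$. The \emph{weight} of a refutation is the
largest size of a clause that it uses.

\begin{theorem}[Soundness and Completeness]\label{thm:main}
Let $N$ be a finite clause set without equality.
\begin{enumerate}
\item[(i)] A model returned by $\Solve(N)$ is a model of $N$, and a core returned
is a core of $N$.
\item[(ii)] If $N$ is unsatisfiable, every approximation of $N$ has a core that
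lifts to $N$. In fact, whichever approximations are formed, the refutations can
be chosen so that $\Solve(N)$ returns a core without ever meeting a clash.
\item[(iii)] If $N$ is unsatisfiable, every run of $\Solve(N)$ that always forms
tidy approximations and chooses refutations of least weight returns a core.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~(i) follows by induction on the run. Models are correct by
Lemmas~\ref{lem:sound} and~\ref{lem:descent}(b). Cores are correct by
Lemma~\ref{lem:horn} and because refinement preserves the ground instances.

Now let $N$ be unsatisfiable, and let $d$ bound the sizes of the clauses in some
core of $N$. By Lemma~\ref{lem:descent}(b), every set $M$ on which $\Solve$ is
called has a core with the same bound. A clause is no larger than its instances,
so $M^{\le d}$ is unsatisfiable. In particular no call returns a model.

\emph{Each call can choose a refutation of weight at most $d$ that lifts without
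a clash.} The descendants of $M^{\le d}$ in the Horn stage are subclauses of their
ancestors, so they form an unsatisfiable set. Lemma~\ref{lem:tree} gives a
refutation of this set. Apply Lemma~\ref{lem:onto} to it.

\emph{Each run that chooses only refutations of weight at most $d$ is finite.}
Up to renaming there are finitely many clauses of size at most $d$, so $\prec$ is
well-founded on them. By Lemma~\ref{lem:descent}(a), a recursive call replaces one
member of $M^{\le d}$ by finitely many $\prec$-smaller ones, possibly none. The
multiset extension of a well-founded order is well-founded~\cite{DM79}, so the
tree of calls has no infinite branch. It is finitely branching, hence finite by
K\"onig's lemma.

For~(ii), always choose the refutation provided by the first claim. For~(iii),
the first claim shows that the least weight is at most $d$. In both cases the run
is finite by the second claim and is not aborted, so it returns a core.\qed
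\end{proof}

Satisfiability of finite mslH sets is decidable (\cite{Weidenbach99}; see also
\cite[Theorem~1]{TW17}), so the strategy in~(iii) is effective. At a call on $M$,
test the descendants of $M^{\le k}$ in the approximation for $k=0,1,2,\dots$, and
take any refutation of the first unsatisfiable set.

The first sentence of~(ii) remains true if the Horn steps are undone one at a
time, as in~\cite{TW15}. Lemma~\ref{lem:horn} applies to each single step, since
all intermediate sets and their subproblems entail $N$ and so have cores. Moreover,
by~(ii) an exhaustive enumeration of the choices of refutations finds a core for
arbitrary approximations. This is the form of dynamic completeness outlined
in~\cite{TW15}. Part~(iii) dispenses with the enumeration.

\section{Future and Related Work}\label{sec:related}

Tidiness is not needed for parts (i) and (ii) of Theorem~\ref{thm:main}. Some such
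condition is needed if every failure of lifting is to be repaired by
instantiation.

\begin{example}
Let $N=\{P(f(a,b));\ P(f(b,b))\imp\}$. Two Shallow steps can turn the first clause
into $S(a)$; $S(y)\imp S'(b)$; $S'(z)\imp P(f(y,z))$. This approximation is
unsatisfiable. But $N$ is satisfiable and ground, so nothing can be lifted and
nothing can be instantiated.
\end{example}

\subsubsection{Related Work.}
The approximation, the lifting tests, the case split for non-Horn clauses and the
refinement by specific instances are due to Teucke and Weidenbach~\cite{TW15}. The
substitution $\sigma^+$ appears in their soundness proof, and their last section
suggests pairing the $S$-atoms according to a refutation. In later work they
remove the Horn rule by proving a larger, non-Horn fragment with constraints
decidable~\cite{TW17}. That paper also observes that the variables introduced by
Shallow steps can be kept unshared, which is our tidiness. Teucke's
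thesis~\cite{Teucke17} and the article on SPASS-AR~\cite{TW20}, for which we rely
on their abstracts, develop the method further. The latter describes lifting as a
step-wise transformation of the refutation.

Lemma~\ref{lem:tree} is the standard description of the least model of a Horn set.
Lemma~\ref{lem:spec} is an elementary case of the term complementation of Lassez
and Marriott~\cite{LM87}. Solving a Horn problem first and returning to the
deleted positive atoms afterwards is the idea of Loveland's near-Horn
Prolog~\cite{Loveland91}. Obtaining completeness by preferring small instances is
familiar from ordered semantic hyper-linking~\cite{PZ00}, and Jhala and
McMillan~\cite{JM06} make predicate refinement converge by confining it to a
growing sequence of finite languages.

What is contributed here is the arrangement of the proof. Working with trees
removes the model construction behind Shallow lifting and reduces the existence of
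a liftable refutation to~\eqref{eq:key}. One Horn lemma suffices, with no
undecidable entailment test and no reduction to two positive literals. One descent
covers all three kinds of refinement together with the recursion on non-Horn
clauses. The descent uses only properties (a) and (b) of Lemma~\ref{lem:descent},
so any refinement having them may replace the wasteful one built from
Lemma~\ref{lem:spec}. We claim neither termination on satisfiable input nor
efficiency, and the practical value of choosing by weight remains to be tested.

\begin{thebibliography}{99}

\bibitem{DM79}
N.~Dershowitz and Z.~Manna.
Proving termination with multiset orderings.
\emph{Communications of the ACM}, 22(8):465--476, 1979.

\bibitem{JM06}
R.~Jhala and K.~L.~McMillan.
A practical and complete approach to predicate refinement.
In \emph{TACAS 2006}, LNCS 3920. Springer, 2006.

\bibitem{Korovin13}
K.~Korovin.
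Inst-Gen -- a modular approach to instantiation-based automated reasoning.
In \emph{Programming Logics}, LNCS 7797. Springer, 2013.

\bibitem{LM87}
J.-L.~Lassez and K.~Marriott.
Explicit representation of terms defined by counter examples.
\emph{Journal of Automated Reasoning}, 3(3):301--317, 1987.

\bibitem{Loveland91}
D.~W.~Loveland.
Near-Horn Prolog and beyond.
\emph{Journal of Automated Reasoning}, 7(1):1--26, 1991.

\bibitem{PZ00}
D.~A.~Plaisted and Y.~Zhu.
Ordered semantic hyper-linking.
\emph{Journal of Automated Reasoning}, 25(3):167--217, 2000.

\bibitem{Teucke17}
A.~Teucke.
\emph{An Approximation and Refinement Approach to First-Order Automated Reasoning}.
Dissertation, Universit\"at des Saarlandes, 2017. doi:10.22028/D291-27196.

\bibitem{TW15}
A.~Teucke and C.~Weidenbach.
First-order logic theorem proving and model building via approximation and
instantiation. arXiv:1503.02971, 2015.

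\bibitem{TW17}
A.~Teucke and C.~Weidenbach.
Decidability of the monadic shallow linear first-order fragment with straight
dismatching constraints. arXiv:1703.02837, 2017.

\bibitem{TW20}
A.~Teucke and C.~Weidenbach.
SPASS-AR: A first-order theorem prover based on approximation-refinement into the
monadic shallow linear fragment.
\emph{Journal of Automated Reasoning}, 64, 2020.

\bibitem{Weidenbach99}
C.~Weidenbach.
Towards an automatic analysis of security protocols in first-order logic.
In \emph{CADE-16}, LNAI 1632. Springer, 1999.

\end{thebibliography}

\end{document}
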